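# A Little Slack for All: Selfish Collaboration in Federated Learning Is Nearly Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in a federation would like to reach their accuracy targets while collecting as little data as possible. The known results on this game are discouraging: even its best equilibrium can use polynomially more samples than a central planner. We show that this gap nearly disappears when the planner is held to a slightly stricter target. In every Bayesian binary classification problem with fixed marginals, every stable equilibrium for error $\epsilon$ uses at most $O(\gamma^{-2}\log(1/\epsilon))$ times as many samples as the optimal allocation for error $(1-\gamma)\epsilon$. The factor does not depend on the number of agents, the hypothesis class, the prior or the label noise. It holds for every coalition separately, and it is tight. Without any slack, the price of anarchy is polylogarithmic for most targets.

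We also give a prior-free reduction. Using unlabeled data, any collaborative protocol, including an adaptive one that ignores incentives, can be turned into a learning rule whose equilibria use $O(\gamma^{-2}\log^2(1/\epsilon))$ times as many labels. Simple decentralized dynamics attain both bounds on average. Under logarithmic loss, integral equilibria exist and the corresponding price of stability is exactly $1/\gamma$.

## 1 Introduction

The case for federated learning rests on sample complexity. A planner who can order $k$ agents to collect data can serve all of them with far fewer examples than they would need separately (Blum et al., 2017). Most federations have no such planner. Their members contribute voluntarily, and a member whose needs are already met has no reason to contribute more.

Blum, Haghtalab, Phillips and Shao (2021) formalized this situation. In their *stable equilibrium*, every agent meets her target and nobody can meet it with a smaller contribution. They showed that such an equilibrium may fail to exist, and that the best one may cost $\Omega(\sqrt k)$ times the optimum. Later work has responded by adding payments or by withholding information from the agents. To our knowledge, it has not given a general upper bound for the original problem:

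> *How much of the benefit of optimal collaboration survives when each agent contributes only what her own learning task requires?*

We show that nearly all of it survives, on every instance. The comparison we use is between an equilibrium for error $\epsilon$ and a planner who must reach error $(1-\gamma)\epsilon$, for any slack $\gamma\in(0,1)$.

The reason is specific to learning. One might fear that an agent has very informative data but never samples, because she is already satisfied. However, a satisfied agent is one whose labels the shared model predicts with error $\epsilon$. Each label she withholds therefore carries only about $\epsilon\log(1/\epsilon)$ bits that the federation lacks. The contributing agents can recover these bits from their own mistakes, which also occur at rate $\epsilon$. The two factors of $\epsilon$ cancel.

The summary below is for binary labels. The theorems allow any finite label set.

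**Existence of Equilibria.** Section 3 turns this reasoning into an *exchange inequality*. It implies that, for the Bayes classifier with Poisson sample sizes, every strictly attainable target has a stable equilibrium.

**Sample Complexity of Equilibria.** Section 4 contains our main result. For the Bayes classifier, every stable equilibrium $\theta$ satisfies
$$\sum_i\theta_i\;\le\;\frac{4\ln(2/\epsilon)+2}{\gamma^2}\;\mathrm{OPT}\big((1-\gamma)\epsilon\big).$$
The same factor bounds each coalition's burden relative to the cheapest way of serving that coalition. A matching lower bound holds for the best equilibrium, and even for the best individually rational allocation. Envy-freeness behaves differently: its price remains $\Omega(k)$ despite the slack. With no slack, the price of anarchy for realizable classes of VC dimension $d$ is $O(\log(1/\epsilon)\log^2(d/\epsilon))$ for 99% of the targets in any range $[\epsilon,2\epsilon]$ with $\epsilon\le1/4$.

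**Algorithmic and Structural Properties.** Section 5 removes the prior by a black-box reduction from incentive-aware to incentive-oblivious collaboration. It also gives dynamics in which each agent reacts only to her own mistakes. Finally, it shows that under logarithmic loss the game has a potential, which yields cheap integral equilibria and a procedure that finds one.

### 1.1 Related Work

Collaborative PAC learning without incentives was introduced by Blum et al. (2017) and sharpened by Chen et al. (2018) and Nguyen and Zakynthinou (2018). Our game is that of Blum et al. (2021). Their $\Omega(\sqrt k)$ bound holds in the random coverage setting, which is a special case of ours. Their optimality results concern linear utilities.

Procaccia et al. (2025) study a variant with high-probability guarantees for the worst empirical risk minimizer and the worst target function. They prove an $\Omega(\log(1/\epsilon))$ price of stability. They also give a planner that uses payments and whose approximation ratio depends on the size or dimension of the class. Our results concern expected error, as in Blum et al. (2021), and do not cover that variant. Haghtalab et al. (2024) use private signals to obtain ratios that are sublinear but polynomial in $k$, for linear utilities. Cohen and Shao (2023) convert Bayesian pool-based active learners into individually rational ones; there the only deviation is to leave the federation.

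Positive results are known for particular models, including exchangeable data (Karimireddy et al., 2022), coalition formation for mean estimation (Donahue and Kleinberg, 2021) and linear regression (Gast et al., 2020). The closest precedent for our logarithmic-loss theorem is Huang et al. (2023), who show that equilibria of a linear design game are D-optimal.

Several of our tools are borrowed. Comparing an equilibrium with a handicapped optimum follows Roughgarden and Tardos (2002). Extending such a comparison to dynamics follows Roughgarden (2015), and converting it into a bound for most parameter values follows Young (2002). Running a learner on all labelings of an unlabeled sample appears in Benedek and Itai (1991) and Hopkins et al. (2022). Used directly, that device loses a factor $1/\epsilon$. Our contribution is to use the feasibility of the equilibrium to localize it, in the sense of Catoni (2007). The reduction also uses sleeping experts (Blum and Mansour, 2007), which Blum and Lykouris (2020) applied to overlapping groups.

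## 2 Problem Formulation

Suppose that several hospitals pool labeled records and receive a classifier trained on the pool. Each wants expected error at most $\epsilon$ on its own patients and, subject to that, wants to label few records. We first define this game and then describe three ways of training the classifier.

### 2.1 The General Framework

Let $\mathcal X$ be an instance space and $\mathcal Y$ a set of $q\ge2$ labels. There is an unknown state $w$. An example of agent $i\in[k]$ consists of $x\sim\mathcal D_i$ and $y\sim P_w(\cdot\mid x)$. Examples are independent given $w$, and the marginals $\mathcal D_i$ do not depend on $w$. Agents may have different labeling rules, since $x$ can record its owner. All objects are assumed measurable.

A profile is a vector $\theta\in\mathbb R_+^k$. We write $\theta(K)=\sum_{i\in K}\theta_i$ and $|\theta|=\theta([k])$. Agent $i$ draws $N_i$ examples, where the counts are independent and $\mathbb E N_i=\theta_i$. Two conventions are allowed:

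- *Rounding*, as in Blum et al. (2021): $N_i\in\{\lfloor\theta_i\rfloor,\lceil\theta_i\rceil\}$.
- *Poisson sampling*: $N_i$ is Poisson.

Results hold under both unless we say otherwise.

A learning rule maps the pooled sample to a classifier for each agent. Let $L_i(\theta)$ be the probability that agent $i$'s classifier mislabels a fresh example of hers. The vector $L(\theta)$ is continuous in $\theta$. Fix a target $\epsilon\in(0,1/2]$, and call $\theta$ *feasible* if $L_i(\theta)\le\epsilon$ for all $i$.

**Definition 1 (Equilibria).** A feasible profile $\theta$ is

- *stable* if $L_i(t,\theta_{-i})>\epsilon$ for all $i$ and all $0\le t<\theta_i$;
- *envy-free* if no agent still meets her target after swapping contributions with an agent who contributes less;
- *balanced* if $L_i(\theta)=\epsilon$ whenever $\theta_i>0$.

The first two notions are from Blum et al. (2021). By continuity, every stable profile is balanced. The converse holds whenever each agent's error strictly decreases in her own contribution. We prove our upper bounds for all balanced profiles.

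Throughout, $\gamma\in(0,1)$ is the slack, and
$$\lambda=\ln(q/\epsilon),\qquad a=1-e^{-\gamma}.$$
We will use the inequality $a-\gamma(1-\gamma)\ge\gamma^2/2$.

### 2.2 Canonical Settings

**Bayesian Learning.** The state is drawn from an arbitrary prior, and $L_i$ averages over it. Everyone receives the Bayes classifier $h_S(x)\in\arg\max_y\Pr[y\mid x,S]$, where $S$ is the pooled sample. No rule that uses $S$ and independent randomness has smaller expected error for any agent. In particular, $L_i$ is nonincreasing in every coordinate. The social optimum is
$$\mathrm{OPT}(\epsilon)=\inf\{|\phi|:\ L_i(\phi)\le\epsilon\text{ for all }i\}.$$
Random coverage is the case where $w$ is a uniformly random labeling of $\mathcal X$.

The assumption that marginals do not depend on $w$ cannot be dropped. Otherwise an agent with a constant label could reveal $w$ through a single instance, and she would never contribute it.

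**Prior-Free Learning.** The state is fixed and arbitrary, and $L_i$ is evaluated at that state. We design the learning rule, which may draw unlabeled points from the marginals at no cost.

**Logarithmic Loss.** The setting is Bayesian, contributions are integers, and the posterior predictive distribution is scored by its excess logarithmic loss. For $m\in\mathbb N^k$ this loss is the conditional mutual information
$$\ell_i(m)=I(w;y\mid x,S),$$
where $(x,y)$ is a fresh example of agent $i$. Feasibility and stability are defined as above, with $\ell_i$ in place of $L_i$ and with integral deviations.

## 3 Existence of Equilibria

**Theorem 1.** *In the Bayesian setting, suppose that $\mathrm{OPT}(\epsilon')<\infty$ for some $\epsilon'<\epsilon$. Then a balanced profile exists. Under Poisson sampling every balanced profile is stable, so a stable equilibrium exists.*

The theorem requires no bounds on the derivatives of the utilities. Its proof uses the same inequality as our sample complexity bounds.

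### 3.1 The Exchange Inequality

**Definition 2.** A profile $\theta$ and a coalition $K\subseteq[k]$ satisfy the *exchange inequality* with parameters $\psi\in\mathbb R^k_+$ and $B\ge0$ if
$$a\sum_{i\in K}\theta_iL_i(\theta)\;\le\;\gamma(1-\gamma)\,\epsilon\,\theta(K)+\psi\cdot L(\theta)+\epsilon B.\tag{1}$$

**Lemma 1.** *The following hold for any learning rule.*

1. *If (1) holds and $\theta$ is balanced, then $\theta(K)\le2(|\psi|+B)/\gamma^2$.*
2. *If (1) holds and $\sum_{i\in K}\theta_i(L_i(\theta)-\epsilon)\ge0$, then $\theta(K)\le2(|\psi|/\epsilon+B)/\gamma^2$.*
3. *If (1) holds for $K=[k]$ and all $\theta$, with the same $\psi$ and $B$, then a balanced profile exists.*

*Proof.* In the first two parts, the left side of (1) is at least $a\epsilon\,\theta(K)$. Hence
$$\tfrac12\gamma^2\epsilon\,\theta(K)\le\psi\cdot L(\theta)+\epsilon B.$$
Use $L_j\le\epsilon$ for part 1 and $L_j\le1$ for part 2.

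For part 3, let $\Delta=\{\theta\ge0:|\theta|\le C\}$, where $C$ exceeds the bound in part 2. By Brouwer's theorem, the Euclidean projection of $\theta+L(\theta)-\epsilon\mathbf 1$ onto $\Delta$ has a fixed point $\theta$. This point satisfies
$$(L(\theta)-\epsilon\mathbf 1)\cdot(\theta'-\theta)\le0\qquad\text{for all }\theta'\in\Delta.$$
Taking $\theta'=0$ gives $\theta\cdot(L(\theta)-\epsilon\mathbf 1)\ge0$, so $|\theta|<C$ by part 2. We may therefore increase any one coordinate within $\Delta$, which gives $L_i(\theta)\le\epsilon$ for all $i$. The terms $\theta_i(L_i(\theta)-\epsilon)$ are now nonpositive and have a nonnegative sum, so they all vanish. ∎

Say that $\phi\in\mathbb R^k_+$ *serves $K$ at $\theta$* if the following holds. Discard the examples of $K$, keep those of the other agents, and add a fresh sample drawn under $\phi$. Then the Bayes classifier has expected error at most $(1-\gamma)\epsilon$ for every member of $K$.

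The profile $\phi$ may draw on any agent, inside or outside $K$. In particular, if $L_i(\phi)\le(1-\gamma)\epsilon$ for all $i\in K$, then $\phi$ serves $K$ at every $\theta$.

**Lemma 2 (Exchange lemma).** *In the Bayesian setting, if $\phi$ serves $K$ at $\theta$, then (1) holds with $\psi=2\lambda\phi$ and $B=|\phi|$.*

*Proof.* We build a competitor to the Bayes classifier. It guesses the labels that the planner would have seen and corrects the guess using the coalition's data.

Write the sample under $\theta$ as $S=(S_K,S_{-K})$. Draw a fresh sample under $\phi$, with instances $U=(x_1,\dots,x_n)$ and labels $\tau\in\mathcal Y^n$. Then $U$ is independent of $(w,S)$, and $\mathbb En=|\phi|$.

For $\sigma\in\mathcal Y^n$, let $f_\sigma$ be the Bayes classifier for $S_{-K}$ together with $U$ labeled by $\sigma$. Define it arbitrarily if these data are impossible. Let $M(f)$ be the number of mistakes of $f$ on $S_K$, and let $d_H$ be Hamming distance. Define
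$$\hat\tau=(h_S(x_1),\dots,h_S(x_n)),\qquad \hat\sigma\in\arg\min_\sigma\big\{\gamma M(f_\sigma)+\lambda\, d_H(\sigma,\hat\tau)\big\}.$$

Let $r_i(f)$ be the error of $f$ for agent $i$ in state $w$, and put $W(f)=\sum_{i\in K}\theta_ir_i(f)$. The classifier $f_{\hat\sigma}$ is computed from $S$ and $U$ alone. Bayes optimality therefore gives
$$\sum_{i\in K}\theta_iL_i(\theta)\le\mathbb E\,W(f_{\hat\sigma}).\tag{2}$$

Now condition on $(w,U,\tau,S_{-K})$. This fixes every $f_\sigma$, and $S_K$ keeps its law given $w$. Both sampling conventions satisfy $\mathbb E(1-z)^{N_i}\le e^{-z\theta_i}$ for $z\in[0,1]$. Thus, for a fixed $f$,
$$\mathbb E\,e^{-\gamma M(f)}=\prod_{i\in K}\mathbb E\,(1-a\,r_i(f))^{N_i}\le e^{-aW(f)}.$$
We sum this over all labelings, with weights centered at the true labeling $\tau$:
$$\mathbb E\sum_\sigma e^{aW(f_\sigma)-\gamma M(f_\sigma)-\lambda d_H(\sigma,\tau)}\le\sum_\sigma e^{-\lambda d_H(\sigma,\tau)}=\Big(1+\frac{(q-1)\epsilon}{q}\Big)^n\le e^{\epsilon n}.$$
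Keep only the term $\sigma=\hat\sigma$, apply Jensen's inequality, and remove the conditioning. We obtain
$$a\,\mathbb EW(f_{\hat\sigma})\le\mathbb E\big[\gamma M(f_{\hat\sigma})+\lambda d_H(\hat\sigma,\tau)\big]+\epsilon|\phi|.\tag{3}$$

By the triangle inequality and then the choice of $\hat\sigma$,
$$\begin{aligned}\gamma M(f_{\hat\sigma})+\lambda d_H(\hat\sigma,\tau)&\le\gamma M(f_{\hat\sigma})+\lambda d_H(\hat\sigma,\hat\tau)+\lambda d_H(\hat\tau,\tau)\\&\le\gamma M(f_\tau)+2\lambda d_H(\hat\tau,\tau).\end{aligned}\tag{4}$$

The examples in $S_K$ are fresh for $f_\tau$, and $\phi$ serves $K$. Hence $\mathbb EM(f_\tau)\le(1-\gamma)\epsilon\,\theta(K)$. Likewise, the examples $(x_t,\tau_t)$ are fresh for $h_S$, so $\mathbb E\,d_H(\hat\tau,\tau)=\phi\cdot L(\theta)$. Combining these two facts with (2), (3) and (4) proves (1). ∎

### 3.2 Proof of Theorem 1

Choose $\gamma$ and $\phi$ such that $L_i(\phi)\le(1-\gamma)\epsilon$ for all $i$. Lemma 2 and part 3 of Lemma 1 give a balanced profile.

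Under Poisson sampling, suppose that a balanced profile $\theta$ is not stable. By monotonicity, the function $g(t)=L_i(t,\theta_{-i})$ equals $\epsilon$ on an interval of positive length, for some $i$. We have $g(t)=e^{-t}\sum_n c_nt^n/n!$ with $c_n\in[0,1]$, so $g$ is entire. It therefore equals $\epsilon$ for all $t\ge0$. But Lemma 2 and part 2 of Lemma 1, applied with $K=\{i\}$, bound every $t$ for which $g(t)\ge\epsilon$. This is a contradiction. ∎

## 4 Quantitative Bounds on the Prices of Anarchy, Stability and Fairness

This section concerns the Bayesian setting. The prices of anarchy, stability and fairness compare the optimum with the worst stable, the best stable and the best envy-free profile, respectively.

**Theorem 2 (Main theorem).** *Let $\theta$ be any stable equilibrium, or more generally any balanced profile. For every $\gamma\in(0,1)$,*
$$|\theta|\le\frac{4\ln(q/\epsilon)+2}{\gamma^2}\;\mathrm{OPT}\big((1-\gamma)\epsilon\big).$$
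*Moreover, for every coalition $K$ and every $\phi$ that serves $K$ at $\theta$,*
$$\theta(K)\le\frac{4\ln(q/\epsilon)+2}{\gamma^2}\;|\phi|.$$

*Proof.* The second claim follows from Lemma 2 and part 1 of Lemma 1. For the first, take $K=[k]$ and minimize over $\phi$. ∎

The second claim is a guarantee of equity. No group carries much more than it would cost to serve that group at the stricter target. This remains true if the group may keep everyone else's data and order new samples from anyone.

Both the logarithm and the exponent of $\gamma$ are necessary. Call a profile *individually rational* if nobody contributes more than she would need on her own. By monotonicity, stable equilibria have this property.

**Theorem 3.** *For all $\epsilon,\gamma\in(0,1/4]$ and $k\ge2$, there is a realizable binary instance with a unique stable equilibrium and $0<\mathrm{OPT}((1-\gamma)\epsilon)<\infty$, such that:*

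1. *Every feasible, individually rational profile costs at least $2^{-14}\gamma^{-2}\log_2(1/\epsilon)\cdot\mathrm{OPT}((1-\gamma)\epsilon)$.*
2. *If $\log_2(1/\epsilon)\ge2^{14}\gamma^2$, every envy-free profile costs at least $(k/32)\cdot\mathrm{OPT}((1-\gamma)\epsilon)$.*

The proof is in Appendix A. One agent has a single rare positive example, whose location reveals $\log_2(1/\epsilon)$ hidden bits. She meets her target without any data. A second agent needs those bits and sees them only through heavy noise.

With slack, then, the worst-case prices of anarchy and stability for binary labels are both $\Theta(\gamma^{-2}\log(1/\epsilon))$. Theorem 2 also controls the price of anarchy without slack. That price can be large only at targets where $\mathrm{OPT}$ changes abruptly, and a monotone function cannot do so often.

**Theorem 4.** *Let $\epsilon_0\le1/4$ and $\beta\in(0,1)$, and suppose that $N=\max\{1,\mathrm{OPT}(\epsilon_0/2)\}$ is finite. For all $\epsilon\in[\epsilon_0,2\epsilon_0]$ outside a set of measure at most $\beta\epsilon_0$, every stable equilibrium for target $\epsilon$ satisfies*
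$$|\theta|\le O\Big(\frac1{\beta^2}\,\log\frac q{\epsilon_0}\,\log^2\frac N{\beta\epsilon_0}\Big)\cdot\mathrm{OPT}(\epsilon).$$

For VC classes we can bound $N$, and indeed the cost of every equilibrium, independently of $k$.

**Proposition 1.** *Suppose that the labels are given by a random member of a binary class of VC dimension $d$. Then every balanced profile has $|\theta|\le d/\epsilon$, and $\mathrm{OPT}(\epsilon)\le d/\epsilon$.*

Both proofs are in Appendix B.

## 5 Structural and Algorithmic Perspectives

### 5.1 A Prior-Free Reduction

A *protocol* is a randomized procedure that repeatedly names an agent and receives a fresh labeled example from her. When it stops, it outputs a classifier for each agent. It may be adaptive, and it need not respect anyone's incentives.

A *catalog* is a countable list of triples $(\mathcal A_p,K_p,\pi_p)$. Here $\mathcal A_p$ is a protocol, $K_p$ is a coalition, and the weights $\pi_p>0$ sum to at most one. Entry $p$ is *good in state $w$* if, in that state, $\mathcal A_p$ uses a finite expected number $m_p$ of labels and gives each member of $K_p$ expected error at most $(1-\gamma)\epsilon$. Let $R=\lceil\log_2(1+1/\epsilon)\rceil$.

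**Theorem 5.** *For every catalog and all $\epsilon,\gamma$, there is a learning rule with the following property under Poisson sampling. In every state, for every good entry $p$, every balanced profile (and hence every stable equilibrium) satisfies*
$$\theta(K_p)\le\frac{2R}{\gamma^2}\Big((3\lambda+2)\,m_p+\frac{\ln(1/\pi_p)}{\epsilon}\Big).$$
*If some good entry has $K_p=[k]$, then a balanced profile exists.*

Three catalogs are of particular interest.

- **One protocol.** Take $K=[k]$ and $\pi=1$. For binary labels, equilibria use $O(\gamma^{-2}\log^2(1/\epsilon))$ times as many labels as the protocol uses on the same instance. There is no additive term.
- **One protocol per coalition.** Give each nonempty $K$ the weight $(2k)^{-|K|}$. All coalitions then compete with their own outside options simultaneously, with $\ln(1/\pi)=|K|\ln(2k)$.
- **All allocations for one training algorithm.** Give $m\in\mathbb N^k$ the weight $\prod_i\frac1{(m_i+1)(m_i+2)}$. The rule then competes with the best allocation for that algorithm without knowing it, with $\ln(1/\pi)\le2k\ln(2+|m|/k)$. This is the benchmark in Equation (2) of Blum et al. (2021).

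*Proof.* The rule simulates each protocol on predicted labels and uses the real data to choose among the simulations. It repeats this $R$ times, each time with the latest predictions.

**The rule.** Give each contributed example an independent uniform stage in $[R]$ and an independent uniform time in $[0,1]$. Let $h^0_1,\dots,h^0_k$ be constant classifiers. Stage $s=1,\dots,R$ has four steps.

1. Draw a fresh table consisting of an infinite unlabeled sequence from each $\mathcal D_i$ and a random seed for each protocol. Answer each request to agent $i$ with her next point in the table. Given the table, a run of $\mathcal A_p$ is determined by the string $\sigma$ of labels it receives. The strings on which it stops form a prefix-free set.

2. For each such string, with requests $(i_t,x_t)$, create an expert $(p,\sigma)$ that holds the classifiers output by that run. Its initial weight is $\pi_pQ_p(\sigma)$, where
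$$Q_p(\sigma)=\prod_t\Big((1-\epsilon)\,\mathbb 1\{\sigma_t=h^{s-1}_{i_t}(x_t)\}+\frac\epsilon q\Big).$$
Each factor is a probability distribution over $\sigma_t$, so the total weight is at most one. The expert is *awake* for the agents in $K_p$.

3. Process the examples of stage $s$ in time order. On an example of agent $i$, each awake expert has a loss $z\in\{0,1\}$, indicating whether its classifier for $i$ errs. Let $\bar z$ be the weighted average of these losses. Multiply the weight of each awake expert by $e^{a\bar z-\gamma z}$.

4. Choose a uniform time in $[0,1]$. For each $i$, draw an expert awake for $i$ in proportion to the weights at that time, and let $h^s_i$ be its classifier for $i$. Use a constant classifier if no expert is awake.

Finally, output $h^s$ with probability $\omega_s=2^{s-1}/(2^R-1)$.

**Analysis of one stage.** Let $L^s_i$ be the expected error of $h^s_i$. Fix a good entry $p$ and write $K=K_p$.

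Since $e^{-\gamma z}=1-az$, an update multiplies the total awake weight by $e^{a\bar z}(1-a\bar z)\le1$. Thus no weight ever exceeds one.

For the analysis only, attach independent true labels to the table. Let $\tau$ be the resulting run of $\mathcal A_p$, which is almost surely finite. The final weight of expert $(p,\tau)$ is at most one, so
$$a\sum\bar z\le\gamma\sum z_{(p,\tau)}+\ln\frac1{\pi_p}+\ln\frac1{Q_p(\tau)}.\tag{5}$$
Both sums range over the stage-$s$ examples of $K$. We take the expectation of each term.

The stage-$s$ examples of agent $i$ form a Poisson process of rate $\theta_i/R$. This process is independent of the table and of earlier stages, and the weights used on an example depend only on earlier arrivals. Hence
$$\mathbb E\sum\bar z=\frac1R\sum_{i\in K}\theta_iL_i^s.$$
The true run is independent of the contributed data, so
$$\mathbb E\sum z_{(p,\tau)}\le\frac1R(1-\gamma)\epsilon\,\theta(K).$$

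Let $\phi_j$ be the expected number of requests to agent $j$ in the true run, so that $|\phi|=m_p$. The run is independent of $h^{s-1}$, and each request is chosen before its example is seen. The expected number of requested examples that $h^{s-1}$ mislabels is therefore $\phi\cdot L^{s-1}$. A factor of $Q_p(\tau)$ is at least $e^{-\lambda}$ on such an example and at least $1-\epsilon\ge e^{-2\epsilon}$ on any other. So (5) gives
$$a\sum_{i\in K}\theta_iL^s_i\le\gamma(1-\gamma)\epsilon\,\theta(K)+R\Big(\lambda\,\phi\cdot L^{s-1}+2\epsilon m_p+\ln\frac1{\pi_p}\Big).\tag{6}$$

**Combining the stages.** We have $L(\theta)=\sum_s\omega_sL^s$. Since $\omega_1\le\epsilon$ and $\omega_{s+1}=2\omega_s$, we also have, coordinatewise,
$$\sum_s\omega_sL^{s-1}\le\epsilon\mathbf 1+2L(\theta).$$
Averaging (6) with the weights $\omega_s$ therefore proves (1) for every $\theta$, with
$$\psi=2R\lambda\phi,\qquad B=R\big((\lambda+2)m_p+\epsilon^{-1}\ln(1/\pi_p)\big).$$
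Parts 1 and 3 of Lemma 1 finish the proof. ∎

The reduction is information-theoretic, and we make no claim about its running time. Its errors also need not be monotone in the contributions. For this rule we therefore prove the existence of a balanced profile, but not of a stable one. The next result applies without either being known in advance.

### 5.2 Decentralized Dynamics

Suppose that the game is played for $T$ rounds with fresh data, and with a fresh state in the Bayesian setting. After round $t$, agent $i$ observes a bit $Z_i^t$ that indicates whether her classifier errs on one fresh example. This example is not added to the pool or counted as a contribution. Starting from $\theta^1=0$, she updates
$$\theta_i^{t+1}=\max\Big\{0,\ \theta_i^t+\frac{Z_i^t-\epsilon}{\sqrt T}\Big\}.$$
She needs no knowledge of the distributions, the optimum or the other agents' contributions.

**Theorem 6.** *Suppose that (1) holds for $K=[k]$ and all $\theta$, with the same $\psi$ and $B$. Let $V=2(|\psi|+B)/\gamma^2$. Then*
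$$\frac1T\sum_t\mathbb E|\theta^t|\le V+O(T^{-1/2}),\qquad\frac1T\sum_t\mathbb EL_i(\theta^t)\le\epsilon+O(T^{-1/4})\quad\text{for all }i.$$
*The hidden constants are polynomial in $k$, $V$, $1/\epsilon$ and $1/\gamma$.*

In the settings of Theorems 2 and 5, $V$ is exactly the bound proved there for the grand coalition. The proof is in Appendix C.

### 5.3 Structure of Equilibria for Logarithmic Loss

For classification error, Blum et al. (2021) give an instance with no integral equilibrium. Under logarithmic loss, integrality is no obstacle. Let $\ell_0=\max_i\ell_i(0)$, and assume $\ell_0>\epsilon$, since otherwise the zero profile is stable. Write $\mathbf 1_i$ for the $i$-th unit vector.

For a tolerance $\beta\in[0,1)$, the *neediest-first procedure* starts from $m=0$ and repeats the following step.

- If some loss exceeds $\epsilon$, an agent with the largest loss adds one example.
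- Otherwise, some agent with $m_i>0$ and $\ell_i(m-\mathbf 1_i)\le(1-\beta)\epsilon$ withdraws one example.
- If neither move is available, the procedure stops.

**Theorem 7.** *Let $\phi\in\mathbb N^k$ satisfy $\ell_i(\phi)\le(1-\gamma)\epsilon$ for all $i$, and put $\Lambda=2+\ln(\ell_0/\epsilon)$.*

1. *There is a stable equilibrium $m\in\mathbb N^k$ with $|m|\le|\phi|/\gamma$. The factor $1/\gamma$ cannot be improved, even for two agents.*
2. *The neediest-first procedure stops at a feasible $m$ with $|m|\le\Lambda|\phi|/\gamma$. If $\beta=0$, then $m$ is stable. If $\beta>0$, the procedure takes at most $(1/\gamma+2/\beta)\Lambda|\phi|$ steps, and any agent who reduces her contribution has loss above $(1-\beta)\epsilon$.*

The proof is in Appendix D. An agent's loss equals the information that her next example would add to the pool. Consequently $I(w;S)-\epsilon|m|$ is a potential for the game.

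## 6 Conclusion

Once a planner is held to a slightly stricter target, its advantage over voluntary pooling is only logarithmic in $1/\epsilon$, however many agents take part. The polynomial price of stability found in earlier work on random coverage arises at targets where the optimum itself changes abruptly. Three questions remain for the prior-free reduction: whether its second logarithm is necessary, whether it can always be given a stable equilibrium, and for which classes it can be made computationally efficient.

## A Proof of Theorem 3

We first allow label noise and remove it afterwards. Let
$$b=\lceil\log_2(1/\epsilon)\rceil,\qquad n=2^b\in[1/\epsilon,2/\epsilon),\qquad p=\frac{\epsilon}{1/2-\gamma/8}\le3\epsilon.$$
The state is a uniform string $z\in\{0,1\}^b$. The instance space is the disjoint union of $\{0,1\}^b$, $[b]$ and a dummy point whose label is always $0$.

- Agent 1 draws a uniform $x\in\{0,1\}^b$, with label $\mathbb 1\{x=z\}$.
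- With probability $p$, agent 2 draws a uniform $j\in[b]$, whose label equals $z_j$ with probability $1/2+\gamma$. Otherwise she draws the dummy point.
- All other agents draw only the dummy point.

Predicting $0$ gives agent 1 error $1/n\le\epsilon$. So every agent other than agent 2 meets her target in every profile.

Let $A(\theta)=2\Pr[h_S(j)=z_j]-1$, where $j$ is uniform. Then $L_2(\theta)=p\,(1/2-\gamma A(\theta))$. Thus the Bayes classifier maximizes $A$, and $\theta$ is feasible exactly when $A(\theta)\ge1/8$.

**A cheap profile.** Under $\phi=(n,0,\dots,0)$, the positive example appears with probability at least $1-1/e>5/8$. Hence $A(\phi)>5/8$, and
$$L_2(\phi)<p\,(1/2-5\gamma/8)\le(1-\gamma)\epsilon.$$
Also $L_1(\phi)\le1/(en)<(1-\gamma)\epsilon$. So $\mathrm{OPT}((1-\gamma)\epsilon)\le n$.

**An infeasible profile.** Let $\theta_1^\circ=n/32$ and $\theta_2^\circ=2^{-14}bn/\gamma^2$. The other coordinates are irrelevant.

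Replacing all of agent 1's labels by $0$ changes the sample with probability at most $1/32$. In the modified sample, only the $n_j$ labels observed at $j$ carry information about $z_j$. The Kullback–Leibler divergence between the two possible laws of one such label is
$$2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2.$$
By Pinsker's inequality, these labels give advantage at most $\sqrt{8\gamma^2n_j}$. Now use Jensen's inequality, $\mathbb En_j=p\theta_2^\circ/b$ and $pn\le6$:
$$A(\theta^\circ)\le\frac2{32}+\sqrt{8\gamma^2p\,\theta_2^\circ/b}\le\frac1{16}+\sqrt{48\cdot2^{-14}}<\frac18.$$
By monotonicity,
$$\text{every feasible }\theta\text{ has }\theta_1>n/32\text{ or }\theta_2>2^{-14}bn/\gamma^2.\tag{7}$$
In particular, the optimum is positive.

**Removing the noise.** Replace each $j\in[b]$ by $J$ equally likely points. Draw their labels once, independently given $z$, from the law above, and include these labels in the state. The instance is now realizable.

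Under $\phi$ or $\theta^\circ$, the sample and a test example can be coupled with their noisy versions unless one of the new points appears twice. This event has probability tending to zero as $J\to\infty$. The strict inequalities at $\phi$ and $\theta^\circ$ therefore persist for large $J$, and so does (7).

**Part 1.** Agent 2 can meet her target alone, since enough examples reveal all of her labels. The unique stable equilibrium has her contribute the least sufficient amount and has everyone else contribute zero. Every individually rational profile has $\theta_1=0$, so (7) gives the claim.

**Part 2.** In an envy-free profile, an agent who always meets her target must contribute $t=\min_j\theta_j$. Suppose that $t\le n/32$. Then (7) and $b\ge2^{14}\gamma^2$ give $\theta_2>n>t$. Swapping agents 1 and 2 produces a profile that dominates $\phi$, so agent 2 envies agent 1. Hence $t>n/32$ and $|\theta|\ge kn/32$. ∎

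## B Proofs of Theorem 4 and Proposition 1

*Proof of Theorem 4.* Let
$$F(\epsilon)=\ln\max\{\mathrm{OPT}(\epsilon),\beta\epsilon_0/2\},\qquad H=\ln\frac{2N}{\beta\epsilon_0}>1,\qquad\delta=\frac{\beta\epsilon_0}{2H}.$$
On $[\epsilon_0/2,2\epsilon_0]$, the function $F$ is nonincreasing and varies by at most $H$. Therefore
$$\int_{\epsilon_0}^{2\epsilon_0}\big(F(\epsilon-\delta)-F(\epsilon)\big)\,d\epsilon=\int_{\epsilon_0-\delta}^{\epsilon_0}F-\int_{2\epsilon_0-\delta}^{2\epsilon_0}F\le\delta H=\frac{\beta\epsilon_0}2.$$
Discard the targets where the integrand exceeds one. By Markov's inequality they have measure at most $\beta\epsilon_0/2$. With $L^*=\max_iL_i(0)$, also discard the interval $(L^*-\beta\epsilon_0/2,\,L^*)$.

Consider a remaining target $\epsilon$. If $\epsilon\ge L^*$, the only stable equilibrium is zero. Otherwise $\epsilon\le L^*-\beta\epsilon_0/2$. Under any profile $\phi$, the sample is empty with probability at least $1-|\phi|$, so $\max_iL_i(\phi)\ge L^*-|\phi|$. Thus $\mathrm{OPT}(\epsilon)\ge\beta\epsilon_0/2$, and it follows that $\mathrm{OPT}(\epsilon-\delta)\le e\cdot\mathrm{OPT}(\epsilon)$. Apply Theorem 2 with $\gamma=\delta/\epsilon\ge\beta/(4H)$. ∎

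*Proof of Proposition 1.* We use the one-inclusion theorem of Haussler et al. (1994). For a binary class of VC dimension $d$, it provides a possibly randomized predictor that ignores the order of its training examples and has the following property. On any finite sequence labeled by a member of the class, predicting each example from all the others causes at most $d$ mistakes in expectation.

Apply this to the pooled sample with fixed counts $m$. Leaving out an example of agent $i$ leaves a sample with counts $m-\mathbf 1_i$, for which the omitted example is fresh. Let $\bar L_i$ denote the Bayes error at fixed counts. Bayes optimality gives
$$\sum_{i:\,m_i>0}m_i\,\bar L_i(m-\mathbf 1_i)\le d.$$
Let $g_i(j)$ be the error of agent $i$ when she has exactly $j$ examples and the others follow $\theta_{-i}$. Averaging over the counts gives $\sum_i\mathbb E[N_i\,g_i(N_i-1)]\le d$.

Under Poisson sampling, the $i$-th term equals $\theta_iL_i(\theta)$. Under rounding, $N_i-1\le\lfloor\theta_i\rfloor$, so the term is at least $\theta_i\,g_i(\lfloor\theta_i\rfloor)\ge\theta_iL_i(\theta)$. In both cases, every $\theta$ satisfies
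$$\theta\cdot L(\theta)\le d.$$
For a balanced profile this reads $\epsilon|\theta|\le d$. It also gives $L_i(\theta)\le d/\theta_i$, so every positive target is attainable. Theorem 1 then supplies a balanced profile, and $\mathrm{OPT}(\epsilon)\le d/\epsilon$. ∎

## C Proof of Theorem 6

Rearranging (1) gives, for every $\theta$,
$$(a\theta-\psi)\cdot(L(\theta)-\epsilon\mathbf 1)\le\tfrac12\epsilon\gamma^2\,(V-|\theta|).\tag{8}$$
We follow the analysis of projected gradient descent (Zinkevich, 2003), with comparison point $u=\psi/a$. Projection onto $\mathbb R_+^k$ does not increase the distance to $u$, so
$$\|\theta^{t+1}-u\|_2^2\le\|\theta^t-u\|_2^2+\frac2{\sqrt T}(\theta^t-u)\cdot(Z^t-\epsilon\mathbf 1)+\frac kT.$$
Given the past, $Z^t$ has mean $L(\theta^t)$. Take expectations, apply (8) and sum over $t$:
$$\mathbb E\|\theta^{T+1}-u\|_2^2\le\|u\|_2^2+k+\frac{\epsilon\gamma^2}{a\sqrt T}\sum_t\big(V-\mathbb E|\theta^t|\big).$$
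The left side is nonnegative, which proves the first claim.

The right side is $O(\sqrt T)$, so $\mathbb E\theta_i^{T+1}=O(T^{1/4})$. The update also ensures that $\sum_t(Z_i^t-\epsilon)\le\sqrt T\,\theta_i^{T+1}$. Taking expectations and dividing by $T$ proves the second claim. ∎

## D Proof of Theorem 7

We combine the potential method of Anshelevich et al. (2008) with the diminishing returns of information (Krause and Guestrin, 2005). Information is measured in bits.

Let $\Phi(m)=I(w;S)$, where $S$ has counts $m$. A fresh instance is independent of $(w,S)$, so the chain rule gives
$$\Phi(m+\mathbf 1_i)-\Phi(m)=\ell_i(m)\ge0.$$
If $E$ and $E'$ are fresh examples, independence given $w$ implies
$$I(w;E\mid S)=I(w,E';E\mid S)\ge I(w;E\mid S,E').$$
So each $\ell_i$ is nonincreasing in every coordinate. Adding examples one at a time yields, for all $m,m'\in\mathbb N^k$,
$$\Phi(m')\le\Phi(m+m')\le\Phi(m)+|m'|\max_i\ell_i(m).\tag{9}$$
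Define $G(m)=\Phi(m)-\epsilon|m|$. Applying (9) with base point $\phi$ gives
$$G(m)\le\Phi(\phi)-\gamma\epsilon|m|.\tag{10}$$
In particular, only finitely many profiles have $G(m)\ge G(0)=0$.

**Existence and cost.** Among the maximizers of $G$, choose $m$ with $|m|$ smallest. The inequality $G(m+\mathbf 1_i)\le G(m)$ says that $\ell_i(m)\le\epsilon$. If $m_i>0$, the inequality $G(m-\mathbf 1_i)<G(m)$ says that $\ell_i(m-\mathbf 1_i)>\epsilon$. By monotonicity, $m$ is stable. Finally, $G(m)\ge\Phi(\phi)-\epsilon|\phi|$ and (10) give $|m|\le|\phi|/\gamma$.

**The procedure.** An addition strictly increases $G$. A withdrawal increases $G$ by at least $\beta\epsilon\ge0$ and reduces $|m|$. No profile can therefore recur, and the procedure stops. The claims about feasibility and stability follow from the stopping condition and monotonicity.

Put $n=|\phi|\ge1$. Until the first feasible profile, every step is an addition, and the greedy analysis of Nemhauser et al. (1978) applies. By (9), the gap $g_t=\Phi(\phi)-\Phi(m^t)$ after $t$ steps is at most $n\max_i\ell_i(m^t)$. Hence $g_0\le n\ell_0$ and $g_{t+1}\le(1-1/n)g_t$.

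Let $t_1$ be the smaller of $\lceil n\ln(\ell_0/\epsilon)\rceil$ and the first time at which the profile is feasible. In either case $g_{t_1}\le n\epsilon$. From time $t_1$ onward, therefore,
$$G\ge\Phi(\phi)-\epsilon(n+t_1)\ge\Phi(\phi)-\epsilon\Lambda n.$$
Together with (10), this gives $|m|\le\Lambda n/\gamma$. It also shows that $G$ increases by at most $\epsilon\Lambda n$ after time $t_1$. For $\beta>0$ there are thus at most $\Lambda n/\beta$ withdrawals. The total number of steps is the final $|m|$ plus twice the number of withdrawals.

**Tightness.** Fix $\xi\in(0,1-\gamma)$ and let $D\to\infty$. The state consists of independent uniform vectors $v\in\mathbb F_2^D$ and $v'\in\{0,1\}^{D^2}$. A *parity example* is a uniform $x\in\mathbb F_2^D$ with label $\langle v,x\rangle$. A *coordinate example* is a uniform index $j$ with label $v'_j$.

Agent 1 draws a parity example with probability $\epsilon$. Agent 2 draws a parity example with probability $(\gamma+2\xi)\epsilon$ and a coordinate example with probability $(1-\gamma-\xi)\epsilon$. The remaining mass is on a dummy point. A fresh parity costs one bit if it lies outside the span of the observed ones, and a fresh coordinate costs one bit if it is unseen. All other examples cost nothing.

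Since $\ell_1\le\epsilon$ always, every stable equilibrium has $m_1=0$. Suppose that
$$m_2\le\frac{(1-\xi)D}{(\gamma+2\xi)\epsilon}.$$
With probability $1-o(1)$, the sample then has at most $(1-\xi/2)D$ parities and $O(D)$ coordinates. So $\ell_2=(1+\xi)\epsilon-o(1)$, and the profile is infeasible.

In contrast, under $\phi=(\lceil(1+\xi)D/\epsilon\rceil,0)$ the observed parities span $\mathbb F_2^D$ with probability $1-o(1)$. Both losses are then at most $(1-\gamma)\epsilon$ for large $D$. Every stable equilibrium therefore satisfies
$$\frac{|m|}{|\phi|}\ge\frac{1-\xi}{(1+\xi)(\gamma+2\xi)}-o(1).$$
Letting $\xi\to0$ shows that the factor $1/\gamma$ cannot be improved. ∎
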